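# The worst-case cost of exponential approximations in market making with persistent order flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jusselin approximates optimal market making under Hawkes order flow by replacing the completely monotone kernel with a sum of $n$ exponentials. We study the expected reward lost by the resulting strategy, in the worst case over kernels. The horizon is finite, the running and terminal rewards depend only on the inventory and have at most quadratic growth, and the rate function $\Phi$ is nondecreasing and $1$-Lipschitz. The kernels have integral at most $\rho<1$ and arbitrary time scales, so they cannot be approximated uniformly in $L^1$. For $\Phi(x)=\mu+x$ and a quadratic running penalty, the smallest possible worst-case loss is nevertheless exactly of order $n^{-2}$. The same holds when $\Phi(x)/x$ tends to a positive limit at speed $1/\log^2x$. For general $\Phi$ we obtain a loss $O(n^{-1+\kappa})$ for every $\kappa>0$, by adapting the exponentials to $\Phi$. This adaptation is necessary: with a quadratic running penalty, any choice that ignores $\Phi$ has a worst-case loss, over $\Phi$ and the kernel, bounded away from zero.

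**Keywords:** Hawkes processes, market making, Markovian approximation, lower bounds, stochastic control.

## 1 Introduction

A market maker earns the spread on each trade and bears the risk of the inventory that the trades leave behind. Since Avellaneda and Stoikov [3], this trade-off has mostly been studied with Poisson order flows. In real markets a trade makes further trades more likely, over a very wide range of lags. The kernels discussed in [4] decay roughly like $1/t$, from fractions of a millisecond to about a hundred seconds.

Jusselin [10] solved the market making problem for Hawkes flows with a completely monotone kernel $K$. The state is then infinite dimensional. He therefore proposed to replace $K$ by a sum $L$ of $n$ exponentials and to trade with the control that is optimal for $L$. He proved that the controls converge when $L\to K$ in $L^1$ and uniformly, without a rate. Each exponential adds two dimensions to the Hamilton-Jacobi-Bellman (HJB) equation. In this paper we ask what the best guarantee is for a given $n$, over the whole class of kernels.

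We now describe the model. It is that of [10] without price and discounting, as in the numerical section of that paper. Fix $T>0$, $\mu>0$ and $\rho\in(0,1)$. Let $\mathcal F$ be the set of nondecreasing $1$-Lipschitz functions $\Phi$ on $\mathbb R_+$ with $\Phi(0)=\mu$. Let $\mathcal K$ be the set of kernels
$$K(t)=\int_{(0,\infty)}\gamma e^{-\gamma t}\,\nu(d\gamma),\qquad \nu\ge0,\quad \nu((0,\infty))\le\rho .$$
By Bernstein's theorem these are the completely monotone functions on $(0,\infty)$ with integral at most $\rho$. We write $\mathcal K_n$ for those whose measure $\nu$ has at most $n$ atoms. A *model* is a pair $(\Phi,K)\in\mathcal F\times\mathcal K$.

The market maker chooses predictable spreads $\delta^a,\delta^b\ge0$. In a suitable price unit, the numbers $N^a,N^b$ of trades at the ask and at the bid have intensities
$$e^{-\delta^j_t}\,\Phi\Big(\int_{[0,t)}K(t-s)\,dN^j_s\Big),\qquad j=a,b.$$
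The inventory is $i=N^b-N^a$, and the objective is
$$J(\delta)=\mathbb E^\delta\Big[G(i_T)+\int_0^T\big(g(i_t)\,dt+\delta^a_t\,dN^a_t+\delta^b_t\,dN^b_t\big)\Big],$$
where $g$ and $G$ have at most quadratic growth. Let $\delta^{\Phi,K}$ be the optimal feedback, and let $\operatorname{Loss}(\Phi,K;\delta)=\sup J-J(\delta)$, computed in the model $(\Phi,K)$. The best that the method of [10] can do with a kernel in $\mathcal K_n$ is
$$\mathcal R_n(\Phi,K)=\inf_{L\in\mathcal K_n}\operatorname{Loss}(\Phi,K;\delta^{\Phi,L}).$$
We prove three results. The lower bounds are for $g(i)=-\eta i^2$ with $\eta>0$, and $G=0$.

1. For $\Phi(x)=\mu+x$, and more generally when $\Phi(x)/x=\beta+O(\log^{-2}x)$ with $\beta>0$, the quantity $\sup_K\mathcal R_n(\Phi,K)$ is exactly of order $n^{-2}$. The lower bound comes from a truncated $1/t$ kernel.
2. For every $\kappa>0$, $\mathcal R_n(\Phi,K)=O(n^{-1+\kappa})$ uniformly over all models.
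3. If $L$ is chosen from $K$ alone, as in [10], the worst-case loss over all models does not tend to zero.

We do not determine the exact exponent in the second result. By the first, it lies between $1$ and $2$.

The closest earlier estimates use a norm of $K-L$. Khabou and Talbi [12] bound the error on the value of a controlled Hawkes jump-diffusion by $C\|K-L\|_1$. In a market making model where the excitation is not controlled, Acero, Plank and Zhang [1] bound the loss by the square root of an $L^2$ error bound. Quadrature rules make such errors decay quickly for a fixed fractional kernel [2, 6], and Song [13] gives root-exponential lower bounds in a related prediction problem. Estimates of this kind cannot give uniform convergence over $\mathcal K$, because the worst-case $L^1$ error equals $\rho$ for every $n$ (Section 3.1).

We compare compensators instead. That compensators govern weak convergence of counting processes is classical [11]. To use this for optimal controls, we show that the optimal quotes have bounded variation between trades, uniformly in the kernel. We also borrow the branching representation of Hawkes and Oakes [8], the rounding argument of Bárány and Grinberg [5], and the elementary lower bound of scalar quantization [7].

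Section 2 contains the stability estimates and Section 3 the main theorems. All proofs are in Section 4 and the appendices.

## 2 Stability of the market maker problem

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $\mu,\rho,T,g,G$ and the exponents involved, and not on the model.

### 2.1 The state space

A *history* $\omega=(\omega^a,\omega^b)$ is a pair of finite multisets of real numbers, the past trading times. A *state* is a pair $(t,\omega)$ with $t\in[0,T]$ and all points of $\omega$ at most $t$. We set
$$i=|\omega^b|-|\omega^a|,\quad w=1+|\omega^a|+|\omega^b|,\quad \theta^j(t,\omega)=\sum_{s\in\omega^j,\ s<t}K(t-s),\quad \Lambda^j=\Phi(\theta^j).$$
A control is a measurable function of the state, evaluated at the history strictly before the current time. For a function $Y$ of the state, $D_jY(t,\omega)$ is the change in $Y$ when the point $t$ is added to $\omega^j$.

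### 2.2 The Hamilton-Jacobi-Bellman equation

The Hamiltonian $H(I)=\sup_{\delta\ge0}e^{-\delta}(\delta+I)$ equals $e^{I-1}$ for $I\le1$ and $I$ for $I\ge1$. The maximizer is $(1-I)_+$. The function $H$ is positive and increasing, and both $H$ and $H'$ are $1$-Lipschitz. The gap $Q(I,\delta)=H(I)-e^{-\delta}(\delta+I)$ satisfies
$$Q\big(I,(1-I')_+\big)\le\tfrac12(I-I')^2,\qquad Q(I,\delta)\ge c\,e^{-|I|}\min\big(1,|\delta-(1-I)_+|^2\big).\tag{1}$$
Indeed, the first left-hand side equals $H(I)-H(I')-H'(I')(I-I')$. The second is at least $\min(1,e^{I-1})\int_0^xue^{-u}du$ with $x=\delta-(1-I)_+$.

The next result is a version of Theorem 2.1 of [10] that allows $K(0+)=\infty$.

**Proposition 2.1.** *For every model there is a measurable function $U$ with $|U|\le Cw^2$ and*
$$U(t,\omega)=G(i)+\int_t^T\Big(g(i)+\sum_j\Lambda^jH(D_jU)\Big)(s,\omega)\,ds.\tag{2}$$
*The feedback $\delta^{\Phi,K}=\big((1-D_jU)_+\big)_{j=a,b}$ is optimal, and every control satisfies*
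$$\operatorname{Loss}(\Phi,K;\delta)=\mathbb E^\delta\int_0^T\sum_j\Lambda^j\,Q(D_jU,\delta^j)\,dt.\tag{3}$$

### 2.3 Continuity with respect to the compensators

Let $q^*_t(s)$ be the optimal ask spread at time $t$ when the history consists of one trade, made at the ask at time $t-s$.

**Lemma 2.1.**

*(i) For every state $(t,\omega)$, the function $s\mapsto D_jU(s,\omega)$ has total variation at most $Cw^2$ on $[t,T]$.*

*(ii) For $0\le s\le s'$ we have $|q^*_t(s)-q^*_t(s')|\le C\int_s^{s'}K$.*

For two models with intensities $\Lambda$ and $\tilde\Lambda$, and for $p\ge1$, set
$$d_p=\sup\ w^{-p}\,\Big|\int_t^{t'}(\Lambda^j-\tilde\Lambda^j)(s,\omega)\,ds\Big|,$$
where the supremum is over $j$, states $(t,\omega)$ and $t'\in[t,T]$. We always have $d_p\le1$. The absolute value is outside the integral, so cancellations count. Lemma 2.1(i) lets us exploit them through an integration by parts.

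**Proposition 2.2.** *For two models $(\Phi,K)$ and $(\tilde\Phi,\tilde K)$,*
$$|U-\tilde U|\le C\,d_p\,w^{p+3}\qquad\text{and}\qquad\operatorname{Loss}(\Phi,K;\delta^{\tilde\Phi,\tilde K})\le C\,d_p^2 .$$

## 3 How well the optimal control can be approximated

### 3.1 A kernel with many time scales

For $M\ge1$ take $\nu(d\gamma)=\frac\rho M\mathbf 1_{[1,e^M]}(\gamma)\frac{d\gamma}\gamma$. This gives the bounded kernel
$$K_M(t)=\frac\rho M\,\frac{e^{-t}-e^{-e^Mt}}{t}.$$
It satisfies
$$tK_M(t)\le\frac1M,\qquad\lim_{M\to\infty}\int_0^sK_M=\rho\quad\text{for every }s>0.\tag{4}$$
For $L\in\mathcal K_n$ we have $\int\min(K_M,L)\le n\int_0^\infty\min\big(\frac1{Mu},e^{-u}\big)du$, which tends to $0$ as $M\to\infty$. Hence, for every $n$,
$$\sup_{K\in\mathcal K}\ \inf_{L\in\mathcal K_n}\|K-L\|_{L^1(0,T)}=\rho .$$

### 3.2 Upper bounds

When $\Phi$ is nearly affine at infinity, only the primitive of the fast part of the kernel matters. That part can then be replaced by $n$ quantiles of $\nu$. For general $\Phi$ the values taken by the kernel matter too. We keep a few groups of time scales and slow them down, which increases their mass without changing their values. The groups are selected so that the errors cancel.

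**Theorem 3.1.** *Let $g$ and $G$ have at most quadratic growth.*

*(i) Suppose that $\Phi\in\mathcal F$ satisfies, for some $\beta\in[0,1]$ and $B>0$,*
$$|\Phi(x)-\beta x|\le B\Big(1+\frac{x}{\log^2(2+x)}\Big),\qquad x\ge0.\tag{5}$$
*Then $\mathcal R_n(\Phi,K)\le Cn^{-2}$ for all $n\ge1$ and $K\in\mathcal K$, where $C$ also depends on $B$. The bound is achieved by an explicit $L$ that depends only on $K$ and $n$.*

*(ii) For every $\kappa>0$, we have $\mathcal R_n(\Phi,K)\le Cn^{-1+\kappa}$ for all $n\ge1$, $\Phi\in\mathcal F$ and $K\in\mathcal K$.*

Condition (5) holds for affine, softplus and bounded rate functions.

### 3.3 Lower bounds

Our first lower bound applies to more strategies than those of [10]. For a control $\delta$, let $q_t(s)$ be its ask spread at time $t$ after a single trade, made at the ask at time $t-s$.

**Definition 3.1.** A control is an *$(n,A)$-factor control* if there are $\gamma_l>0$ and $A_l\ge0$, with $\sum_{l=1}^nA_l\le A$, such that
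$$|q_t(s)-q_t(s')|\le\sum_{l=1}^nA_l\,|e^{-\gamma_ls}-e^{-\gamma_ls'}|\qquad\text{for }0<s,s'\le t\le T.$$

This covers every feedback of time, inventory and the factors $\int_{[0,t)} e^{-\gamma_l(t-s)}dN^j_s$ that is uniformly Lipschitz in the factors. By Lemma 2.1(ii), $\delta^{\Phi,L}$ is an $(n,C)$-factor control for every $L\in\mathcal K_n$.

After a trade, the optimal spread for $K_M$ moves gradually as the excitation is used up. Measured against the remaining excitation, a factor control is close to a step function with $n+1$ values. Its error is then at least of order $1/n$, and (3) squares this error.

**Theorem 3.2.** *Let $g(i)=-\eta i^2$ with $\eta>0$, and let $G=0$.*

*(i) Let $\Phi\in\mathcal F$ satisfy $\Phi(x)/x\to\beta>0$ as $x\to\infty$. There are $c,C>0$, also depending on $\Phi$, such that for $M\ge C(1+A)n$ every $(n,A)$-factor control satisfies*
$$\operatorname{Loss}(\Phi,K_M;\delta)\ge c\,n^{-2}.$$
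*In particular $\mathcal R_n(\Phi,K_M)\ge cn^{-2}$ for $M\ge Cn$.*

*(ii) Let $\Phi(x)=\mu+x$ and $\kappa>0$. There is a single kernel $K\in\mathcal K$, unbounded at $0$, such that $\mathcal R_n(\Phi,K)\ge n^{-2-\kappa}$ for all large $n$.*

*(iii) If $M\ge Cn\log(n+1)$, then for every $L\in\mathcal K_n$ there is $\Phi\in\mathcal F$ such that $\operatorname{Loss}(\Phi,K_M;\delta^{\Phi,L})\ge c$.*

### 3.4 Conclusion on the number of exponentials

For the quadratic running penalty and any $\Phi\in\mathcal F$ satisfying (5) with $\beta>0$, the two theorems give
$$c\,n^{-2}\le\sup_{K\in\mathcal K}\mathcal R_n(\Phi,K)\le C\,n^{-2}.$$
Thus a number of exponentials of order $\varepsilon^{-1/2}$ is necessary and sufficient to guarantee a loss $\varepsilon$, however many decades the kernel spans. This remains true if the supremum is restricted to bounded kernels, as in [10].

The kernel in Theorem 3.2(i) spans a number of decades proportional to $n$. Some dependence on $n$ is unavoidable for bounded kernels, since for a fixed one quadrature eventually converges faster than any power. Theorem 3.2(ii) shows that the exponent $2$ is optimal even for fixed kernels once singular ones are allowed.

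## 4 Proofs

Since $H$ is nondecreasing and $1$-Lipschitz, we can always write
$$\Lambda^j\big(H(I)-H(I')\big)=\lambda^j\,(I-I')\qquad\text{with }0\le\lambda^j\le\Lambda^j.\tag{6}$$
This turns differences of HJB equations into linear equations, to which Lemma A.1 applies.

### 4.1 Proof of Proposition 2.1

Replace $\Lambda^j$ in (2) by $\Lambda^j\mathbf 1_{w<m}$. For $w\ge m$ the solution is $U_m=G+(T-t)g$. For $w<m$ we use backward induction on $w$. For each $\omega$ the equation is then a scalar differential equation with Lipschitz coefficient $\Lambda^a+\Lambda^b$, whose integral is at most $Cw$. Picard iteration gives a measurable solution, bounded on each level $w$.

Using (6) with $I'=0$ and Lemma A.1, we get $|U_m|\le Cw^2$ uniformly in $m$. Since $H$ is positive and increasing, scalar comparison and backward induction give $U_{m+1}\ge U_m$. By dominated convergence, the limit $U$ solves (2).

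Now apply Lemma A.1 to $U$ with $\lambda^j=e^{-\delta^j}\Lambda^j$. It shows that $U(0,\emptyset)-J(\delta)$ equals the right-hand side of (3). That quantity is nonnegative and vanishes for $\delta^{\Phi,K}$. ∎

### 4.2 Proof of Lemma 2.1

(i) Fix $t\le s<s+h\le T$. For $v\in[s,T-h]$ and a history $\xi$ with points in $[s,v]$, set
$$Y(v,\xi)=U(v,\omega\cup\xi)-U\big(v+h,\omega\cup(\xi+h)\big).$$
The two states have the same inventory. The points of $\xi$ have the same ages in both, while those of $\omega$ are older in the second. Since $K$ is nonincreasing and $\Phi$ is nondecreasing, the intensities are at least as large in the first state for $v>s$. As $H>0$, equations (2) and (6) give
$$-\partial_vY\ge\sum_j\lambda^jD_jY,\qquad Y(T-h,\xi)\ge h\,g\big(i(\omega\cup\xi)\big).$$
By Lemma A.1, $Y(s,\xi)\ge-Ch\,w(\omega)^2$ when $\xi$ is empty or consists of the single point $s$.

Hence each of the two terms of $D_jU(s,\omega)$ becomes nonincreasing in $s$ after subtracting $Cw^2s$. Each is also bounded by $Cw^2$, so each has variation at most $Cw^2$.

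(ii) Let $\omega$ and $\omega'$ consist of one ask trade, at $t-s$ and $t-s'$ respectively. Put $Y(v,\xi)=U(v,\omega\cup\xi)-U(v,\omega'\cup\xi)$. Then $Y(T,\cdot)=0$ and $-\partial_vY=\sum_j\lambda^jD_jY+S$, where
$$|S|\le Cw^2\big(K(v-t+s)-K(v-t+s')\big).$$
The bracket has integral $\int_s^{s'}K$ over $v>t$. We conclude by Lemma A.1, with $\xi$ empty and with $\xi$ equal to one ask trade at $t$. ∎

### 4.3 Proof of Proposition 2.2

Define
$$R(t,\omega)=\int_t^T\sum_j\big((\Lambda^j-\tilde\Lambda^j)H(D_jU)\big)(s,\omega)\,ds .$$
By Proposition 2.1 and Lemma 2.1(i), the supremum and the variation of $s\mapsto H(D_jU(s,\omega))$ are at most $Cw^2$. Integration by parts gives $|R|\le Cd_pw^{p+2}$.

The function $Y=U-\tilde U-R$ vanishes at $T$. By (6),
$$-\partial_tY=\sum_j\tilde\Lambda^j\big(H(D_jU)-H(D_j\tilde U)\big)=\sum_j\lambda^jD_jY+\sum_j\lambda^jD_jR,$$
with $0\le\lambda^j\le\tilde\Lambda^j$. Lemma A.1 gives $|Y|\le Cd_p\,\mathbb E[w_T^{p+3}]\le Cd_pw^{p+3}$, which proves the first bound. By (1) and (3), the loss is then at most $Cd_p^2\,\mathbb E[w_T^{2p+7}]\le Cd_p^2$. ∎

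### 4.4 Proof of Theorem 3.1(i)

By Proposition 2.2, it suffices to find $L\in\mathcal K_{4n}$ such that $(\Phi,K)$ and $(\Phi,L)$ are at distance $d_1\le C/n$. Let $\Gamma=e^{2\sqrt n}$. We treat three ranges of rates.

- **Rates $\gamma\le1/n$.** We delete them. They contribute at most $T/n$ to the integral of $K$ over any interval of length $T$.
- **Rates in $(1/n,\Gamma]$.** We divide the range of $x=\log\gamma$ into $3n$ cells of length at most $n^{-1/2}$, and move the mass of each cell to its mean. The map $x\mapsto e^x\exp(-e^x\,\cdot)\in L^1$ has a second derivative of norm at most $6$. So the $L^1$ error is at most $3/n$.
- **Rates $\gamma>\Gamma$.** We replace this part of $\nu$ by $n$ equal atoms with the same total mass, placed at its quantiles of order $(l-\frac12)/n$. The distribution functions differ by at most $1/n$. Since $\int_u^\infty\gamma e^{-\gamma s}ds=e^{-\gamma u}$ is monotone in $\gamma$ with values in $[0,1]$, the tail integrals of the two kernels also differ by at most $1/n$.

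Fix a state $(t,\omega)$ and a side. Let $\theta$ and $\tilde\theta$ be the excitations for $K$ and $L$. The three bounds give $|\int_t^{t'}(\theta-\tilde\theta)|\le Cw/n$.

It remains to treat the $1$-Lipschitz function $\Xi(x)=\Phi(x)-\beta x$. Let $s_0=e^{-\sqrt n}$. After time $t+s_0$, the rates in the third range contribute at most $we^{-\Gamma s_0}$ to the integral of either excitation. Thus $|\Xi(\theta)-\Xi(\tilde\theta)|$ has integral at most $Cw/n$ over $[t+s_0,T]$.

On $[t,t+s_0]$ we use (5), which implies $|\Xi(x)|\le C(e^{\sqrt n/2}+x/n)$. The integrals of $|\Xi(\theta)|$ and $|\Xi(\tilde\theta)|$ over that interval are therefore at most $Cw/n$. ∎

### 4.5 Proof of Theorem 3.1(ii)

Let $\Psi=\Phi-\mu$. Fix integers $p\ge1$ and $k\ge3$, and put $\bar m=\lceil k^{1/p}\rceil\le k$. For ages $u_1,\dots,u_m\ge0$, with $m\ge1$, and a duration $u_0\ge0$, define
$$F(K)=\int_0^{u_0}\Psi\Big(\sum_{l=1}^mK(s+u_l)\Big)ds .$$
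We have $|F(K)-F(K')|\le m\|K-K'\|_1$. We will construct $L\in\mathcal K$ with at most $Ck^2\log^2k$ atoms such that, for all $u_0,\dots,u_m$,
$$|F(K)-F(L)|\le C\,\bar m\,m^2/k\qquad\text{whenever }m\le\bar m.\tag{7}$$
For $m>\bar m$ the left-hand side is at most $m\le m^{p+1}/k$. Thus (7) gives $d_{p+1}\le Ck^{-1+1/p}$, and the loss is at most $Ck^{-2+2/p}$. Taking $p$ large proves the theorem for large $n$. For bounded $n$ we may take $L=0$.

**Step 1: separating the scales.** We delete three parts of $\nu$, each of mass at most $1/k$. This is allowed by (7).

First we make the support compact in $(0,\infty)$. Next we cut the rates into cells $[k^{4l},k^{4l+4})$, $l\in\mathbb Z$, and delete the residue class of $l$ modulo $k$ that carries the least mass. What remains is a finite sum of blocks $K_r$. Block $r$ has mass $v_r$ and rates in $[\gamma_r,\gamma_{r+1}/k^4]$, where $\gamma_{r+1}=k^{4k}\gamma_r$.

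Finally we delete the null blocks, and every block $r$ such that $v_r<k^{-1}2^{r'-r}v_{r'}$ for some $r'<r$. Summing over pairs $r'<r$ shows that this removes mass at most $1/k$.

Set $I_r=[k^3/\gamma_{r+1},\,k/\gamma_r]$. The kernel $K_r$ has mass at most $v_r/k$ on each side of $I_r$. For $r'<r$,
$$\frac{\inf I_{r'}}{\sup I_r}=k^{2+4k(r-r'-1)}>k\,2^{r-r'}.\tag{8}$$
Call a block *light* if $v_r<1/k$. Define
$$\sigma_r=\max\big(1,1/(kv_r)\big),\qquad L_r(t)=K_r(t/\sigma_r).$$
For a light block, $L_r$ has mass $1/k$. For the other blocks, $L_r=K_r$. The last deletion ensures that $\sigma_r/\sigma_{r'}\le k2^{r-r'}$ for $r'<r$. By (8), the intervals $\sigma_rI_r$ are therefore disjoint and ordered like the $I_r$.

**Step 2: selecting blocks.** For a light block, put $x_r=kv_r=1/\sigma_r$ and define $z_r\in[0,1]^{\bar m+1}$ by
$$z_{r,0}=1,\qquad z_{r,q}=\frac1{qv_r}\int_0^\infty\Psi(qK_r(s))\,ds\quad(1\le q\le\bar m).$$
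Lemma B.1 gives $\xi_r\in\{0,1\}$ such that, on every run of consecutive light indices,
$$\Big|\sum_r(\xi_r-x_r)z_{r,q}\Big|\le2(\bar m+1),\qquad0\le q\le\bar m.\tag{9}$$
Set $\xi_r=1$ for the other blocks, and let $\hat L=\sum_r\xi_rL_r$. By (9) with $q=0$, this sum has $O(k)$ nonzero terms and mass at most $\rho+2(\bar m+1)/k$.

**Step 3: estimating the error.** Since $K_r$ is nonincreasing, $\sum_lK_r(\cdot+u_l)$ has mass at most $2mv_r/k$ outside $I_r$. The $I_r$ are disjoint and $\Psi(0)=0$. The same holds for the $L_r$ and the intervals $\sigma_rI_r$, with $\sigma_rv_r$ in place of $v_r$. Hence
$$F(\hat L)-F(K)=\sum_{r\text{ light}}\big(\xi_rF(L_r)-F(K_r)\big)+O(m/k).$$
For light $r$, let $J_r=[\inf I_r,\ \sigma_r\sup I_r]$. This interval contains $I_r$ and $\sigma_rI_r$, and both its endpoints decrease with $r$.

Fix $u\in\{u_0,\dots,u_m\}$. The light indices with $u\in J_r$ form a run. If $r'$ is its first element, then $\sigma_r\sup I_r\ge\inf I_{r'}$ along the run, so (8) gives $x_r\le2^{r'-r}$. Thus $\sum x_r\le2$ on the run, and $\sum\xi_r\le C\bar m$ by (9). Since $F(K_r)\le mx_r/k$ and $F(L_r)\le m/k$, these $m+1$ runs contribute $O(\bar m m^2/k)$ in total.

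The remaining light indices form at most $m+2$ runs, on each of which every $u_l$ stays on one side of $J_r$. Consider one such run. Let $q$ be the number of ages $u_1,\dots,u_m$ lying to the left of $J_r$. Because $\|K_r(\cdot+u)-K_r\|_1=\int_0^uK_r$, we have
$$\Big\|\sum_{l=1}^mK_r(\cdot+u_l)-qK_r\Big\|_1\le mv_r/k,$$
and likewise for $L_r$. If $u_0$ lies to the right of $J_r$, it follows that
$$F(K_r)=\frac qk\,x_rz_{r,q}+O(mv_r/k),\qquad F(L_r)=\frac qk\,z_{r,q}+O(m/k^2).$$
If $u_0$ lies to the left, only the error terms are present. By (9), the main terms contribute $O(\bar m m/k)$ per run. The error terms add up to $O(m/k)$. This proves (7) for $\hat L$.

**Step 4: discretizing.** The rates of $\hat L$ lie in $O(k^2\log k)$ dyadic intervals. Let $N=\lceil\log_2k\rceil$. By Carathéodory's theorem, we can replace the measure on each interval by at most $N+1$ atoms with the same moments of order $0,\dots,N$.

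To bound the error, scale the interval to $[1,2]$. The map $\gamma\mapsto\gamma e^{-\gamma\,\cdot}\in L^1$ is analytic, with norm at most $5$ on the disc $|\gamma-\frac32|\le1$. Its Taylor polynomial of degree $N$ therefore has error at most $5\cdot2^{-N}$ on $[1,2]$. So the total $L^1$ error is $O(1/k)$.

If the mass exceeds $\rho$, we multiply the kernel by a constant to reduce it to $\rho$. This costs $O(\bar m/k)$ in $L^1$. The resulting kernel $L$ has $O(k^2\log^2k)$ atoms and satisfies (7). ∎

### 4.6 Proof of Theorem 3.2

In this section $g(i)=-\eta i^2$ and $G=0$. We first show that the optimal spread depends on the age of a trade. We then convert this dependence into a loss.

#### 4.6.1 The optimal spread near the horizon

**Lemma 4.1.** *There is $\tau_*\in(0,T/2]$ with the following property. Let $\Phi(x)=\mu+\beta x$ with $\beta\in(0,1]$, let $K\in\mathcal K$, and suppose $\tau=T-t\le\tau_*$. Then the optimal ask spread $\delta^*_t$ at the empty history satisfies*
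$$\frac\beta e\int_0^\tau K-C\tau\le1-\delta^*_t\le\beta\int_0^\tau K+C\tau,\tag{10}$$
*and for every $s\ge0$,*
$$q^*_t(0)-q^*_t(s)\ge\frac{2\eta}e\Big(\beta\tau\int_0^sK-s\Big)-C\tau^2.\tag{11}$$

*Proof.* By contraction, there is a measurable $\psi:[0,T]\to[e^{-1},1]$ such that
$$\psi(t)=H(I_0(t)),\qquad I_0(t)=\beta\int_t^TK(v-t)\psi(v)\,dv\in[0,\rho].$$
The function $U_0(t,\omega)=\int_t^T\psi(v)(\Lambda^a+\Lambda^b)(v,\omega)\,dv$ has $D_jU_0=I_0$ and solves (2) for $\eta=0$. Therefore $Y=U-U_0$ satisfies
$$-\partial_tY=-\eta i^2+\sum_j\Lambda^j\big(H(I_0+D_jY)-H(I_0)\big),\qquad Y(T,\cdot)=0.$$
By (6) and Lemma A.1, $|Y|\le C\tau w^2$. For $\tau_*$ small it follows that $D_aU\le\rho+C\tau<1$ on histories with at most one trade. The optimal ask spread there is $1-I_0-D_aY$, which gives (10).

Since $H'(I_0)=\psi$, the last bracket equals $\psi D_jY+O(\tau^2w^4)$. A second application of Lemma A.1 gives
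$$Y(t,\omega)=-\eta\,\mathbb E^0\int_t^Ti_v^2\,dv+O(\tau^2w^5),$$
where $\mathbb E^0$ refers to the intensities $\psi\Lambda^j$.

These intensities are affine in the history, so the flow has a branching representation [8]. Immigrants arrive on each side at rate $\mu\psi(v)$. A trade at time $u$ has children on its own side at rate $\beta\psi(v)K(v-u)$, independently of everything else.

Let $X_s(v)$ be the number of descendants born in $(t,v]$ of a trade that has age $s$ at time $t$. If this is the only past trade and it was at the ask, then $i_v=Z_v-1-X_s(v)$, where the immigrant contribution $Z_v$ is centered by symmetry. An additional ask trade at $t$ subtracts an independent copy of $1+X_0(v)$. This increases $\mathbb E^0i_v^2$ by
$$\mathbb E^0(1+X_0)^2+2(1+\mathbb E^0X_s)(1+\mathbb E^0X_0).$$
Consequently,
$$q^*_t(0)-q^*_t(s)=2\eta\int_t^T(1+\mathbb E^0X_0)(\mathbb E^0X_0-\mathbb E^0X_s)(v)\,dv+O(\tau^2).$$
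Each child founds a family of size at least one, and $K$ is nonincreasing. Hence $\mathbb E^0X_0-\mathbb E^0X_s$ is nonnegative, and
$$(\mathbb E^0X_0-\mathbb E^0X_s)(t+r)\ge\frac\beta e\int_0^r\big(K(u)-K(u+s)\big)du=\frac\beta e\Big(\int_0^sK-\int_r^{r+s}K\Big).$$
We integrate over $r\in[0,\tau]$ and use $\int_0^\infty\int_r^{r+s}K(u)\,du\,dr\le s$ to obtain (11). ∎

#### 4.6.2 A quantization bound

**Lemma 4.2.** *Let $(\Phi,K)$ be a model with $\Phi(x)\ge c_0x$ for some $c_0>0$. Let $s_1\le T/2$, and suppose that $sK(s)\le\chi$ on $(0,s_1]$. Suppose also that $q^*_t(0)-q^*_t(s_1)\ge\Delta$ for all $t$ in an interval $\mathcal T\subset[T/2,T]$, where $0<\Delta\le1$. Then every $(n,A)$-factor control satisfies*
$$\operatorname{Loss}(\Phi,K;\delta)\ge c\,|\mathcal T|\,\Big(\frac{c\Delta^2}n-2A\chi\Big)_+^2,$$
*where $c$ also depends on $c_0$.*

*Proof.* Fix $t\in\mathcal T$ and set
$$\varepsilon(s)=\sum_lA_l\,\big|e^{-\gamma_ls}-\mathbf 1_{\gamma_ls<1}\big| .$$
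The points $1/\gamma_l$ cut $(0,s_1]$ into at most $n+1$ intervals. If $s$ and $s'$ lie in the same one, then $|q_t(s)-q_t(s')|\le\varepsilon(s)+\varepsilon(s')$. The segments $[q_t(s)-\varepsilon(s),q_t(s)+\varepsilon(s)]$ attached to that interval intersect pairwise, so they have a common point.

There is thus a set $E$ of at most $n+1$ numbers with $\operatorname{dist}(q_t(s),E)\le\varepsilon(s)$ on $(0,s_1]$. Moreover,
$$\int_0^{s_1}\varepsilon K\le A\chi\int_0^\infty|e^{-u}-\mathbf 1_{u<1}|\,\frac{du}u\le2A\chi .$$

Let $\phi=\min(1,\operatorname{dist}(\cdot,E))$. On any interval of length $\Delta$, we have $\phi\ge\Delta/(4n+4)$ on a set of measure at least $\Delta/2$. By Lemma 2.1(ii), $q^*_t$ is absolutely continuous with $|(q_t^*)'|\le CK$. Hence
$$C\int_0^{s_1}\phi(q^*_t(s))K(s)\,ds\ge\int_{q^*_t(s_1)}^{q^*_t(0)}\phi(y)\,dy\ge\frac{\Delta^2}{8(n+1)}.$$
We also have $\phi(q^*_t)\le\min(1,|q_t-q^*_t|)+\varepsilon$. Since $\int K\le1$, the Cauchy-Schwarz inequality gives
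$$\int_0^{s_1}\min(1,|q_t-q^*_t|^2)\,K\,ds\ge\Big(\frac{c\Delta^2}n-2A\chi\Big)_+^2.\tag{12}$$

It remains to check that the control cannot avoid these states cheaply. Let $\mathcal B$ be the set of times at which its ask spread at the empty history exceeds the optimal one by more than $1$. The probability of no trade before a given time is at least $e^{-2\mu T}$. The event that the only trade before $t$ is at the ask at time $u$ has density at least $\mu e^{-\delta^a(u,\emptyset)-2\mu T-1}$, which is at least $c$ for $u\notin\mathcal B$. After that trade, $\Lambda^a\ge c_0K(t-u)$.

We keep only these two kinds of history in (3). On them $|D_aU|\le C$, so (1) gives
$$\operatorname{Loss}\ge c\,|\mathcal B|+c\int_{\mathcal T}\int_0^{s_1}\mathbf 1_{t-s\notin\mathcal B}\,\min(1,|q_t-q^*_t|^2)\,K\,ds\,dt .$$
Since $\iint\mathbf 1_{t-s\in\mathcal B}K(s)\,ds\,dt\le|\mathcal B|$, the first term compensates for the indicator. We conclude with (12). ∎

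#### 4.6.3 Proof of point (i)

We first compare $(\Phi,K_M)$ with the affine model $(\mu+\beta x,K_M)$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that $|\Phi(x)-\mu-\beta x|\le\varepsilon x+\min(x,C_\varepsilon)$. By (4),
$$d_1\le\varepsilon+\int_0^T\min\Big(\frac1{Ms},C_\varepsilon\Big)ds .$$
Thus $d_1\to0$ as $M\to\infty$. By Proposition 2.2, inequality (11) holds in the model $(\Phi,K_M)$ up to an error that tends to $0$ uniformly in $t$ and $s$.

Choose $\tau_0$ small, and set $s_1=\tau_0^2$ and $\mathcal T=[T-2\tau_0,T-\tau_0]$. By (4) and (11), there are $\Delta\in(0,1]$ and $M_0$ such that $q^*_t(0)-q^*_t(s_1)\ge\Delta$ for all $t\in\mathcal T$ and $M\ge M_0$.

Since $\Phi\ge\mu$ and $\beta>0$, we have $\Phi(x)\ge c_0x$ for some $c_0>0$. Lemma 4.2 with $\chi=1/M$ now gives the result for $M\ge C(1+A)n$. ∎

#### 4.6.4 Proof of point (ii)

Take $0<\alpha<\min(1/8,\kappa/18)$ and
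$$\nu(d\gamma)=\rho\alpha\,(\log\gamma)^{-1-\alpha}\,\mathbf 1_{\gamma>e}\,\frac{d\gamma}\gamma .$$
Let $s_1=e^{-n^2}$. Then
$$\int_0^{s_1}K\ge(1-e^{-1})\,\nu([1/s_1,\infty))\ge cn^{-2\alpha}.$$
Splitting the rates at $e^{n^2/2}$ shows that $sK(s)\le e^{-n^2/2}+2n^{-2}$ for $s\le s_1$ and $n\ge2$. So we may take $\chi=Cn^{-2}$.

Let $\tau_n=c_1n^{-2\alpha}$ with $c_1$ small, and let $\mathcal T=[T-2\tau_n,T-\tau_n]$. For large $n$, inequality (11) allows $\Delta=cn^{-4\alpha}$. Since $\alpha<1/8$, we have $\chi=o(\Delta^2/n)$. Lemma 4.2 with $A=C$ gives $\mathcal R_n(\Phi,K)\ge cn^{-2-18\alpha}$, which exceeds $n^{-2-\kappa}$ for large $n$. ∎

#### 4.6.5 Proof of point (iii)

Write $L(t)=\sum_l\alpha_le^{-\gamma_lt}$ with $\alpha_l>0$. For $R>1$, define
$$W=\bigcup_l[\alpha_l/R,\ \alpha_lR],\qquad\Phi(x)=\mu+\big|[0,x]\setminus W\big|,$$
where $|\cdot|$ is Lebesgue measure. Then $\Phi\in\mathcal F$. We show that $(\Phi,L)$ is close to the Poisson model, while $(\Phi,K_M)$ is close to the linear one.

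The inequality $wL(s)>y$ implies $nw\alpha_le^{-\gamma_ls}>y$ for some $l$. Using $\log_+z\le\min(\sqrt z,z^2)$, we obtain
$$\int_0^\infty\big(\Phi(wL)-\mu\big)ds=\int_{\mathbb R_+\setminus W}|\{wL>y\}|\,dy\le\sum_l\frac{\alpha_l}{\gamma_l}\int_{\mathbb R_+\setminus[1/R,R]}\log_+\frac{nw}u\,du\le\frac{3n^2w^2}{\sqrt R}.$$
So $(\Phi,L)$ and the Poisson model $(\mu+x,0)$ are at distance $d_2\le3n^2/\sqrt R$.

The function $\mu+x-\Phi(x)$ is nonnegative and nondecreasing. By (4),
$$\int_0^\infty\big(\mu+wK_M-\Phi(wK_M)\big)ds=\int_W|\{wK_M>y\}|\,dy\le\frac wM\int_W\frac{dy}y\le\frac{2nw\log R}M .$$
So $(\Phi,K_M)$ and $(\mu+x,K_M)$ are at distance $d_1\le2n\log R/M$.

Given $\varepsilon\in(0,1)$, take $R=(3n^2/\varepsilon)^2$. Both distances are then at most $\varepsilon$ for $M\ge C_\varepsilon n\log(n+1)$. By Proposition 2.2 and (10), the ask spreads of $\delta^{\Phi,L}$ and $\delta^{\Phi,K_M}$ at the empty history differ by at least
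$$e^{-1}\int_0^\tau K_M-C\tau-C\varepsilon,\qquad\tau=T-t\le\tau_* .$$
Fix $\tau_0$ and $\varepsilon$ small, independently of $n$ and $L$. By (4), this quantity exceeds $\rho/(2e)$ for $\tau\in[\tau_0,2\tau_0]$ and $M$ large. By (1), the contribution of the empty history to (3) is then at least a positive constant. ∎

## Appendix A. A priori inequalities

**Lemma A.1.** *Fix a model and measurable functions $0\le\lambda^j\le\Lambda^j$. The point process $(\omega_s)$ started from $(t,\omega)$ with intensities $\lambda^j$ does not explode. With $w_T=w(\omega_T)$, we have for every $p\ge1$*
$$\int_t^T(\Lambda^a+\Lambda^b)(s,\omega_s)\,ds\le Cw_T,\qquad\mathbb E[w_T^p]\le Cw(\omega)^p .$$
*Let $Y$ be measurable, absolutely continuous in time and of polynomial growth in $w$. If $-\partial_sY=\sum_j\lambda^jD_jY+S$ on $[t,t']$, then*
$$Y(t,\omega)=\mathbb E\Big[Y(t',\omega_{t'})+\int_t^{t'}S(s,\omega_s)\,ds\Big].$$

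*Proof.* The process is constructed jump by jump [9]. Stop it after a fixed number of jumps, and let $N$ be the number of new trades. Since $\Phi(x)\le\mu+x$, the integral of $\Lambda^a+\Lambda^b$ is at most $2\mu T+\rho(w+N)$.

As $\rho<1$, we can choose $u>0$ with $c=u-\rho(e^u-1)>0$. The exponential supermartingale of the counting process gives
$$\mathbb E\exp\Big(uN-(e^u-1)\int(\lambda^a+\lambda^b)\,ds\Big)\le1,$$
where the integral runs up to the stopping time. Hence $\mathbb Ee^{cN}\le e^{Cw}$, whatever the stopping level. This proves non-explosion and the moment bounds.

Along each path, the increment of $Y$ is $\int\partial_sY\,ds+\sum_j\int D_jY\,dN^j$. By the moment bounds we may take expectations and replace $dN^j$ by $\lambda^jds$. ∎

## Appendix B. A rounding lemma

The following argument is that of Bárány and Grinberg [5].

**Lemma B.1.** *Let $x_1,\dots,x_N\in[0,1]$ and $z_1,\dots,z_N\in[0,1]^d$. There are $\xi_r\in\{0,1\}$ such that $\|\sum_{r=r_1}^{r_2}(\xi_r-x_r)z_r\|_\infty\le2d$ for all $r_1\le r_2$.*

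*Proof.* Read the indices in order. For those already read, we maintain numbers $y_r\in[0,1]$ such that $\sum(y_r-x_r)z_r=0$ and at most $d$ of the $y_r$ are not integers.

A new index enters with $y_r=x_r$. If $d+1$ values are then fractional, the corresponding vectors are linearly dependent. We move these values along a dependence relation until one of them reaches $0$ or $1$. Integer values are never changed again. At the end, we round the remaining fractional values arbitrarily to obtain $\xi$.

On any initial segment, $\xi$ differs in at most $d$ places from the values held just after that segment was read. The sum over an initial segment therefore has norm at most $d$. Taking differences gives the claim. ∎
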